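\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newtheorem{insight}[thm]{Insight}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{On the Value of Mismatched Pairs in Multimodal Contrastive Learning:\\ Exact Capacity and Gaussian Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal contrastive learning trains two nonlinear encoders of limited dimension on imperfectly paired data. Identifiability theory usually replaces its loss by an alignment--entropy surrogate, or assumes that the model can fit the data exactly. We solve the large-batch contrastive problem itself when each pair is correctly matched with probability $p<1$ and is drawn independently otherwise. For every data distribution, two encoders of dimension $d$, with a bilinear score and per-item biases, extract at most $-\frac d2\log(1-p^2)$ nats. Equality holds exactly when both encoders output affine images of the same Gaussian vector and score it with the Mehler kernel. In the selection and perturbation model of Cai et al., the bound is attained, and the minimizers of the contrastive loss coincide with those of the surrogate after an explicit change of coordinates. For Gaussian latent variables, a vanishingly small further perturbation selects representations that recover the latent variables globally and linearly. Without mismatched pairs, two dimensions can extract almost all the information in any fixed number of latent variables. The main inequality also gives a sharp bound for information-constrained optimal transport between arbitrary marginals, and it yields the entropic Blaschke--Santal\'o inequality as $p\to1$.
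\end{abstract}

\section{Introduction}

Multimodal contrastive learning (MMCL), as used in CLIP \cite{radford}, embeds images and texts so that observed pairs score higher than random pairs. A central aim of its theory is to describe the optimal embeddings. Three features make this difficult. The encoders are nonlinear, they are trained separately, and their dimension is too small to represent the true density ratio.

A common response is to analyze a surrogate that rewards alignment and entropy \cite{kugelgen,daunhawer}. Cai et al.\ \cite{cai} use it to study captions that omit or alter semantic variables. They prove that its minimizers depend only on the unaffected variables and identify them locally. They also point out what remains open. The surrogate need not have the same minimizers as the contrastive loss, its minimizers need not be globally invertible, and it does not explain why learned representations are often linear in the latent variables.

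We approach these questions through the crudest form of misalignment: some captions have nothing to do with their images. This is common in web data. In one large video corpus, only about half of the inspected captions mention anything visible in the clip \cite{miech}. We ask:
\begin{center}
\emph{What are the global optima of the contrastive loss itself, over two unrestricted encoders\\ of a given dimension, when some pairs are mismatched?}
\end{center}
The answer has a closed form. Any positive rate of mismatch makes the problem well posed, fixes the amount of information that each dimension can carry, and forces the optimal embeddings of shared content to be Gaussian.

\paragraph{Contributions.} Our results are listed below. Earlier work is discussed in Appendix~\ref{app:related}.
\begin{itemize}
\item We find the sharp lower bound for the loss, for every data distribution, dimension and mismatch rate, and characterize equality (Theorem~\ref{thm:main}).
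\item We deduce that, in the model of \cite{cai} with mismatched pairs, the contrastive loss and the surrogate have the same minimizers up to a change of coordinates (Corollary~\ref{cor:ident}).
\item For Gaussian latent variables, we prove global linear recovery. It holds in the limit of small perturbations (Theorem~\ref{thm:linear}), and exactly under a norm penalty (Corollary~\ref{cor:penalty}). With neither mismatch nor a penalty, linear encoders can be far from optimal (Proposition~\ref{prop:clean}).
\item We derive consequences for optimal transport and convex geometry (Corollary~\ref{cor:transport}).
\end{itemize}

\section{Preliminaries: Multimodal Contrastive Learning}

Let $P$ be the law of an image--text pair $(x,t)$, with marginals $P_x$ and $P_t$.

\begin{defn}[Score]\label{def:score}
A \emph{$d$-dimensional score} is a function
\[
\kappa(x,t)=\ip{f_x(x)}{f_t(t)}+b_x(x)+b_t(t),
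\]
where the encoders $f_x,f_t$ are $\R^d$-valued and square integrable, and the biases $b_x,b_t$ are integrable.
\end{defn}

Inner products, cosine similarities and negative squared Euclidean distances in $\R^d$, at any temperature, are all of this form. We study the standard large-batch form of the symmetric contrastive loss \cite{wang,baptista,cai}, in which the logarithm of the batch size has been subtracted:
\begin{equation}\label{eq:loss}
\Lc(\kappa)=-\E_P\,\kappa(x,t)+\tfrac12\E_x\log\E_{t'}e^{\kappa(x,t')}+\tfrac12\E_t\log\E_{x'}e^{\kappa(x',t)} .
\end{equation}
Primes denote independent draws from the marginals. By Jensen's inequality, $\Lc(\kappa)\in(-\infty,\infty]$. The quantity $-\Lc(\kappa)$ is a lower bound on the mutual information of the pair, and we call it the information \emph{extracted} by $\kappa$.

The surrogate of \cite{cai}, for encoders into $(0,1)^d$, is
\begin{equation}\label{eq:surrogate}
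\E|f_x(x)-f_t(t)|-\tfrac12\bigl(H(f_x(x))+H(f_t(t))\bigr),
\end{equation}
where $H$ is differential entropy. It is nonnegative, and it vanishes exactly when the two outputs agree almost surely and are uniformly distributed.

\section{Problem Formulation}

\subsection{A Model of Mismatched Pairs}

\begin{asm}[Mismatched pairs]\label{asm:mismatch}
There are $p\in(0,1)$ and a law $P_0$ with marginals $P_x,P_t$ such that
\[
P=p\,P_0+(1-p)\,P_x\otimes P_t .
\]
\end{asm}

We call $P_0$ the \emph{matched law}. The learner is not told which pairs are matched. Our main theorem uses no other assumption.

\subsection{Latent Variable Models for the Matched Pairs}

For identifiability we consider two models of $P_0$. The first is that of \cite{cai}.

\begin{asm}[Selection and perturbation]\label{asm:lvm}
The semantic vector $s$ has an a.e.\ positive density on an open set $\mathcal S$. The variables $s,m_x,m_t$ are independent, and
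\[
x=g_x(s,m_x),\qquad t=g_t(\tilde s_{\mathbb I_\theta},m_t)
\]
for diffeomorphisms $g_x,g_t$ and a selected index set $\mathbb I_\theta$. To form $\tilde s_{\mathbb I_\theta}$, an independent random subset $E$ of a fixed set $\mathbb I_\rho\subsetneq\mathbb I_\theta$ is drawn. The coordinates in $E$ are then redrawn from a conditional density, given $s_E$, that is positive on the projection $\mathcal S_E$. The result lies in $\mathcal S_{\mathbb I_\theta}$ a.s., and the possible values of $E$ cover $\mathbb I_\rho$. The \emph{retained block} is $c=s_{\mathbb I_\theta\setminus\mathbb I_\rho}\in\R^n$.
\end{asm}

In the second model, every shared variable is perturbed by Gaussian noise.

\begin{asm}[Gaussian perturbation]\label{asm:gauss}
The vectors $c,\xi\sim\mathcal N(0,I_n)$ and the variables $m_x,m_t$ are independent. For some $r_1,\dots,r_n\in(0,1)$ and arbitrary diffeomorphisms $g_x,g_t$,
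\[
x=g_x(c,m_x),\qquad t=g_t(\tilde c,m_t),\qquad \tilde c_i=r_ic_i+\sqrt{1-r_i^2}\,\xi_i .
\]
\end{asm}

By canonical correlation analysis, Assumption~\ref{asm:gauss} covers nondegenerate jointly Gaussian semantic variables with arbitrary dependence and omissions. The components that are independent of the other modality are absorbed into $m_x$ and $m_t$.

\section{Global Optima under Mismatched Pairs}

Throughout, we write
\[
C_d(p)=-\frac d2\log(1-p^2),\qquad \beta=\frac{p}{1-p^2},
\]
and we define the Mehler kernel $M_p$ by
\begin{equation}\label{eq:mehler}
\log M_p(z,z')=C_d(p)+\beta\ip{z}{z'}-\tfrac{p\beta}{2}\bigl(|z|^2+|z'|^2\bigr).
\end{equation}
It is the density of two $p$-correlated standard Gaussian vectors with respect to two independent ones. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Exact Capacity and Identifiability}

\begin{thm}[Exact capacity and Gaussian optima]\label{thm:main}
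Under Assumption~\ref{asm:mismatch}, every $d$-dimensional score satisfies
\[
-\Lc(\kappa)\le C_d(p).
\]
Equality holds if and only if there are measurable maps $z_x,z_t$ and an invertible matrix $A$ such that:
\begin{enumerate}
\item[(i)] $z_x(x)=z_t(t)$ almost surely under $P_0$, and this vector has law $\mathcal N(0,I_d)$;
\item[(ii)] $f_x=Az_x+\mathrm{const}$ and $f_t=\beta A^{-\top}z_t+\mathrm{const}$ almost surely;
\item[(iii)] $\kappa(x,t)=\log M_p(z_x(x),z_t(t))+\mathrm{const}$ almost surely under $P$.
\end{enumerate}
\end{thm}

\begin{remark}
Nothing about the data or the loss is assumed to be Gaussian. The optimal score does not fit the data: the true law of $(z_x,z_t)$ puts mass $p$ on the diagonal, while the fitted law is Gaussian with correlation $p$.

The idea of the proof is to optimize over the data as well as the score. At a joint optimum, we reweight the data by a linear function of the image embedding. The second-order condition for this perturbation bounds the covariance of the two embeddings by $dp/(1-p^2)$. That covariance is the derivative of the optimal value in $p$, and integrating gives $C_d(p)$.
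\end{remark}

\begin{cor}[The contrastive loss has the minimizers of the surrogate]\label{cor:ident}
Under Assumptions~\ref{asm:mismatch} and \ref{asm:lvm}, the following hold for every $d\ge1$.
\begin{enumerate}
\item[(a)] The minimum of $\Lc$ over $d$-dimensional scores is attained and equals $-C_d(p)$.
\item[(b)] At every minimizer, both encoders are a.s.\ functions of the retained block $c$.
\item[(c)] Let $\Phi$ be the standard normal distribution function, applied coordinatewise. A pair $(z_x,z_t)$ arises from a minimizer of $\Lc$ if and only if $(\Phi\circ z_x,\Phi\circ z_t)$ minimizes the surrogate \eqref{eq:surrogate} under $P_0$.
\end{enumerate}
\end{cor}

Under its regularity assumptions, \cite[Theorem~4.1]{cai} states that smooth minimizers of the surrogate with $d=n$ are smooth functions of $c$ with a.s.\ nonsingular Jacobian. By part (c), the same is true of smooth minimizers of the contrastive loss.

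\subsection{Global and Linear Recovery}

Corollary~\ref{cor:ident} leaves the map from $c$ to the Gaussian vector undetermined. An arbitrarily small perturbation of $c$ removes this freedom. Write $c_{[d]}=(c_1,\dots,c_d)$.

\begin{thm}[Small perturbations select linear representations]\label{thm:linear}
Fix $p\in(0,1)$, $d\le n$ and $0<\tau_1\le\dots\le\tau_n$ with $\tau_d<\min\{\tau_{d+1},2\tau_1\}$, where $\tau_{n+1}=\infty$. For $\delta>0$, let Assumptions~\ref{asm:mismatch} and \ref{asm:gauss} hold with $r_i=e^{-\delta\tau_i}$. Let $\kappa_\delta$ be $d$-dimensional scores whose encoders have uniformly bounded third moments and which satisfy
\begin{equation}\label{eq:benchmark}
-\Lc(\kappa_\delta)\ge\sum_{i=1}^dC_1(pr_i)-o(\delta).
\end{equation}
Then there are matrices $A_\delta,B_\delta$, bounded together with their inverses for small $\delta$, such that
\[
\E\bigl|f_x-\E f_x-A_\delta c_{[d]}\bigr|^2+\E\bigl|f_t-\E f_t-B_\delta\tilde c_{[d]}\bigr|^2\longrightarrow0\qquad\text{as }\delta\to0.
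\]
\end{thm}

The sum in \eqref{eq:benchmark} is the information extracted by $\sum_{i\le d}\log M_{pr_i}(c_i,\tilde c_i)$, whose encoders are linear in the latent variables. So the theorem applies to minimizers over any class with bounded third moments that contains this score. With a norm penalty, recovery is exact at every noise level.

\begin{cor}[Exact linear recovery]\label{cor:penalty}
Let Assumptions~\ref{asm:mismatch} and \ref{asm:gauss} hold with all $r_i=r$ and $d\le n$; here $p=1$ is also allowed. Let $pr/2\le\gamma<pr$. Then
\[
\Lc(\kappa)+\tfrac\gamma2\bigl(\E|f_x|^2+\E|f_t|^2\bigr)
\]
attains its minimum over $d$-dimensional scores. Every minimizer has $f_x=Wc$ and $f_t=W\tilde c$ a.s., where $W$ is a $d\times n$ matrix and $WW^\top$ is a positive multiple of $I_d$.
\end{cor}

With neither mismatch nor a penalty, the dimension is hardly a constraint on two separate encoders.

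\begin{prop}[No bottleneck without mismatch]\label{prop:clean}
Let $P=P_0$ follow Assumption~\ref{asm:gauss} with $n$ fixed and all $r_i=r$. As $r\to1$, there are two-dimensional scores that extract $(1-o(1))\,C_n(r)$ nats, where $C_n(r)$ is the full mutual information. Two-dimensional scores whose encoders are affine in $c$ and $\tilde c$ extract at most $C_2(r)$.
\end{prop}

\subsection{Consequences for Optimal Transport}

For a coupling $\pi$ of $\mu$ and $\nu$, let $I(\pi)=\mathrm{KL}(\pi\|\mu\otimes\nu)$ be its mutual information.

\begin{cor}\label{cor:transport}
Let $\mu,\nu$ be laws on $\R^d$ with finite second moments, and let $\mu$ be centered.
\begin{enumerate}
\item[(a)] For every $R>0$, with both suprema over couplings of $\mu$ and $\nu$,
\[
\sup_{I(\pi)\le R}\E_\pi\ip uv\ \ge\ \sqrt{1-e^{-2R/d}}\;\sup_\pi\E_\pi\ip uv .
\]
\item[(b)] Let $u\sim\mu$ have finite differential entropy. Let $v=\nabla V(u)$, where $V\in C^2(\R^d)$ has Hessian between two positive multiples of $I_d$. Then
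\[
H(u)+H(v)\le\E\ip uv+d\log2\pi .
\]
\end{enumerate}
\end{cor}

Both inequalities are equalities for standard Gaussians. Part (b) is known: it is Fathi's entropic form of the Blaschke--Santal\'o inequality \cite{fathi}, here for regular transport maps. We include it to show that it is the limiting case $p\to1$ of Theorem~\ref{thm:main}.

\subsection{Insights for Practice}

\begin{insight}[Mismatch sets the value of a dimension]
If half of the pairs are mismatched, each dimension extracts at most $C_1(1/2)\approx0.144$ nats, however rich the data and the networks are. This bound also holds for cosine similarity with a learned temperature, and it is nearly attained there. Indeed, a score with bounded components in dimension $d-4$ is a scaled cosine similarity in dimension $d$: two extra coordinates carry the biases, and two more equalize the norms. Such scores approach the optimum, by \eqref{eq:compare} and Step~3 in Appendix~\ref{app:main}. So, under Assumption~\ref{asm:lvm}, the optimal value for cosine similarity lies between $C_{d-4}(p)$ and $C_d(p)$ for $d\ge5$.
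\end{insight}

\begin{insight}[Mismatch acts as a Gaussian regularizer]
Some methods add a term that pushes embeddings toward a Gaussian law, and this constraint is the basis of their identifiability theory \cite{klindt}. With mismatched pairs, the contrastive loss imposes the same constraint by itself. Without them, under Assumption~\ref{asm:lvm}, the loss is unbounded below: take the score $\log M_q(z_x,z_t)$ and let $q\to1$.
\end{insight}

\section{Conclusion}

With any positive rate of mismatch, the large-batch contrastive problem for two unrestricted encoders has a sharp capacity of $-\frac12\log(1-p^2)$ nats per dimension. When the modalities share a continuous variable, this capacity is attained, and the optima are exactly the Gaussian encodings of the shared content. This justifies the alignment--entropy surrogate and leads to global linear recovery of Gaussian latent variables. Limitations are discussed in Appendix~\ref{app:discussion}.

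\appendix

\section{Notation and Terminology}

The proofs take place on a probability space $(\Omega,\lambda)$. Its points $\omega,\omega'$ are independent draws from $\lambda$, and a prime on a function means evaluation at $\omega'$. A \emph{score on $\Omega$} is
\[
S(\omega,\omega')=\ip{u}{v'}+a+b',\qquad u,v\in L^2(\lambda;\R^d),\quad a,b\in L^1(\lambda).
\]
We use the variational functional of Nguyen, Wainwright and Jordan \cite{nwj}, which for mismatched pairs reads
\begin{equation}\label{eq:J}
\begin{aligned}
\J_p(\lambda,S)&=p\,\E S(\omega,\omega)+(1-p)\,\E S(\omega,\omega')-\E e^{S(\omega,\omega')}+1\\
&=p\,\E\ip uv+(1-p)\ip{\E u}{\E v}+\E a+\E b-\E e^{S(\omega,\omega')}+1 .
\end{aligned}
\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(\lambda)$, and $L^2_0$ for its centered elements.

Constants added to $u$ and $v$ can be absorbed into the biases, and a linear map can be moved from $u$ to $v$. Hence every score has a \emph{normal form}
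\begin{equation}\label{eq:normal}
S=\ip{z}{y'}+a+b',\qquad \E z=\E y=0,\qquad \Cov(z)=I_{d_0},\qquad 0\le d_0\le d.
\end{equation}
The functional $\J_p(\lambda,S)$ is affine in $p$, with slope $\E\ip zy$.

\section{Related Work}\label{app:related}

\paragraph{Optima of contrastive losses.}
Wang and Isola \cite{wang} characterize the large-batch optima on the sphere for a shared encoder that can be perfectly aligned. Zhao et al.\ \cite{zhao} give quantitative versions under equal marginals. Cai et al.\ \cite{cai2} study the coupling between the two marginals in the symmetric multimodal loss. For linear encoders, Nakada et al.\ \cite{nakada} treat noisy pairs, and Baptista et al.\ \cite{baptista} relate the Gaussian case to low-rank approximation. Betser et al.\ \cite{betser} show that low-dimensional projections of contrastive embeddings become Gaussian as the dimension grows, under alignment and concentration assumptions. Theorem~\ref{thm:main} allows two nonlinear encoders and is exact in every dimension.

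\paragraph{Identifiability.}
Zimmermann et al.\ \cite{zimmermann} obtain linear recovery when the similarity matches the true conditional law. The results of \cite{kugelgen,daunhawer,cai} concern alignment--entropy surrogates. Klindt et al.\ \cite{klindt} prove linear recovery of Gaussian latent variables for a shared encoder whose output is constrained to be Gaussian. We use their Hermite argument in the last step of Theorem~\ref{thm:linear} and in Corollary~\ref{cor:penalty}. Lemma~\ref{lem:common} is the resampling argument of \cite{cai}, written for measurable maps.

\paragraph{Transport inequalities.}
Bai, Wu and \"Ozg\"ur \cite{bai} bound information-constrained transport in terms of entropy when one marginal is Gaussian. Corollary~\ref{cor:transport}(a) allows two arbitrary marginals and compares with the unconstrained optimum. For equal marginals, positive definiteness of the kernel provides convexity \cite{feydy}, which is not available here. Other recent proofs of the Blaschke--Santal\'o inequality use heat flow \cite{nakamura} or stochastic calculus \cite{courtade}.

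\paragraph{Proof techniques.}
Second-order conditions under multiplicative reweighting are used in network information theory \cite{gohari}. Reweighting by linear functions is the basic step of stochastic localization \cite{eldan}. Turning a second variation into a differential inequality for the optimal value is familiar from isoperimetry; see \cite{milman}. We combine these ideas with the match probability as the variable of integration.

\section{Proofs}\label{app:proofs}

\subsection{Lemmas}

\begin{lemma}[Optimality conditions]\label{lem:opt}
Let $p\in(0,1)$. Suppose that $(\lambda,S)$ maximizes $\J_p$ over all laws with a bounded density with respect to $\lambda$ and all $d$-dimensional scores. Write $S$ in the form \eqref{eq:normal}, and let $Q=e^S\,\lambda\otimes\lambda$. Then:
\begin{enumerate}
\item[(i)] both marginals of $Q$ are $\lambda$;
\item[(ii)] $\E_Q[z_jk']=p\,\E[z_jk]$ for all $k\in L^2$ and $j\le d_0$;
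\item[(iii)] $p\ip zy+a+b$ is almost surely constant;
\item[(iv)] for all $h\in L_0^2$ and $k\in L^2$,
\[
\mathcal B(h,k):=(1-p)\ip{\E[hz]}{\E[hy]}-\|h-k\|^2-\E_Q[kk']\le0;
\]
\item[(v)] $\sum_{j\le d_0}\mathcal B\bigl(z_j,\tfrac{z_j}{1+p}\bigr)=(1-p)\bigl(\E\ip zy-d_0\beta\bigr)$. In particular, $\E\ip zy\le d\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The zero score has value $0$, so $Q$ is a finite measure. For (i), add $\varepsilon k$ to $a$ or to $b$, with $k$ bounded, and differentiate at $\varepsilon=0$.

For (ii), let $|k|\le1$ and $\varepsilon>0$. Adding
\[
\Delta_\varepsilon=\varepsilon z_jk'-\varepsilon|z_j|\,\mathbf 1\{\varepsilon|z_j|>1\}
\]
to $S$ changes only $y_j$ and $a$, so the result is a $d$-dimensional score. We have $\Delta_\varepsilon\le1$ and $|\Delta_\varepsilon|\le2\varepsilon|z_j|$. By (i) and dominated convergence, the right derivative of $\J_p$ at $\varepsilon=0$ is $p\,\E[z_jk]-\E_Q[z_jk']$. It is nonpositive for both $k$ and $-k$, so it is zero. By (i), both sides of (ii) are continuous in $k\in L^2$.

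For (iii) and (iv), let $h,k$ be bounded with $\E h=0$. For small $|\varepsilon|$, replace $\lambda$ by $(1+\varepsilon h)\lambda$ and add $\log\frac{1+\varepsilon k}{1+\varepsilon h}$ to both biases. The exponential term in \eqref{eq:J} becomes $\E_Q[(1+\varepsilon k)(1+\varepsilon k')]$. So $\J_p$ changes by exactly
\begin{align*}
&\varepsilon\,\E\bigl[h(p\ip zy+a+b)\bigr]+\varepsilon^2(1-p)\ip{\E[hz]}{\E[hy]}\\
&\qquad+2\,\E\Bigl[(1+\varepsilon h)\log\frac{1+\varepsilon k}{1+\varepsilon h}\Bigr]-2\varepsilon\,\E k-\varepsilon^2\E_Q[kk'].
\end{align*}
Uniformly on $\Omega$,
\[
(1+\varepsilon h)\log\frac{1+\varepsilon k}{1+\varepsilon h}=\varepsilon(k-h)-\frac{\varepsilon^2}{2}(k-h)^2+O(\varepsilon^3).
\]
The change in $\J_p$ is therefore
\[
\varepsilon\,\E\bigl[h(p\ip zy+a+b)\bigr]+\varepsilon^2\mathcal B(h,k)+O(\varepsilon^3).
\]
Maximality gives (iii), and gives (iv) for bounded $h,k$. The form $\mathcal B$ is continuous on $L_0^2\times L^2$, so (iv) holds in general.

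Finally, (ii) gives $\E_Q[z_jz_j']=p$. Hence
\[
\mathcal B\Bigl(z_j,\frac{z_j}{1+p}\Bigr)=(1-p)\,\E[z_jy_j]-\frac{p^2}{(1+p)^2}-\frac{p}{(1+p)^2}=(1-p)\bigl(\E[z_jy_j]-\beta\bigr).
\]
Summing over $j$ proves (v).
\end{proof}

\begin{lemma}[Common variables]\label{lem:common}
Under Assumption~\ref{asm:lvm}, a random vector that is $P_0$-a.s.\ a measurable function of $x$ and also of $t$ is a.s.\ a measurable function of $c$.
\end{lemma}

\begin{proof}
Call the vector $z$, and condition on a value of $E$ with positive probability. Replace the perturbation density by a fixed positive density $q_E$ on $\mathcal S_E$. This preserves null sets. The redrawn coordinates and $m_t$ are now independent of $(s,m_x)$, so Fubini's theorem gives $z=F_E(s_{\mathbb I_\theta\setminus E})$ a.s.\ for a measurable $F_E$. Thus $z=F(s_{\mathbb I_\theta})$, where $F$ agrees a.e.\ on $\mathcal S_{\mathbb I_\theta}$ with each $F_E$.

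Redrawing from $q_E$ maps absolutely continuous laws on $\mathcal S_{\mathbb I_\theta}$ to laws of the same kind. It leaves $F_E$ unchanged, so it leaves $F$ a.s.\ unchanged. Apply these redrawings in turn for all possible $E$. We obtain $z=F(c,w)$ a.s., where $w$ is independent of $(s,m_x)$. Another application of Fubini's theorem finishes the proof.
\end{proof}

We also use the duality of entropic optimal transport \cite[Section~4]{nutz}, applied to the cost $\frac12|u-v|^2$. It is not needed for Theorem~\ref{thm:main}.

\begin{lemma}[Entropic duality]\label{lem:dual}
For laws $\mu,\nu$ on $\R^d$ with finite second moments,
\[
\Gamma(\mu,\nu):=\max_\pi\bigl\{\E_\pi\ip uv-I(\pi)\bigr\}
=\min_{\varphi\in L^1(\mu),\,\psi\in L^1(\nu)}\Bigl\{\E_\mu\varphi+\E_\nu\psi+\E_{\mu\otimes\nu}e^{\ip uv-\varphi(u)-\psi(v)}-1\Bigr\}.
\]
The minimizers can be taken to satisfy, on all of $\R^d$ and with values in $(-\infty,\infty]$,
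\begin{equation}\label{eq:schrodinger}
\varphi(u)=\log\int e^{\ip uv-\psi(v)}d\nu(v),\qquad \psi(v)=\log\int e^{\ip uv-\varphi(u)}d\mu(u).
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove the following statement about $\J_p$.

\begin{prop}\label{prop:core}
For every $p\in(0,1)$, every probability space and every $d$-dimensional score on it, $\J_p(\lambda,S)\le C_d(p)$. Equality holds if and only if the normal form has $d_0=d$, $z\sim\mathcal N(0,I_d)$, $y=\beta z$ and $S=\log M_p(z,z')$ almost surely.
\end{prop}

\begin{proof}
\textbf{Step 1} (Existence on a finite space)\textbf{.}
Let $\Omega=\{1,\dots,N\}$, and let $U(p)$ be the supremum of $\J_p$ over both $\lambda$ and $S$. Put $P_{ij}=p\lambda_i\mathbf 1\{i=j\}+(1-p)\lambda_i\lambda_j$. Then $\J_p=\sum_{i,j}\ell_{ij}$, where
\begin{equation}\label{eq:entry}
\ell_{ij}:=P_{ij}S_{ij}-\lambda_i\lambda_j(e^{S_{ij}}-1)\le P_{ij}\log\frac{P_{ij}}{\lambda_i\lambda_j}-P_{ij}+\lambda_i\lambda_j .
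\end{equation}
Summing and using the convexity of relative entropy gives
\begin{equation}\label{eq:small}
0\le U(p)\le p\log N .
\end{equation}
Since $P_{ij}\le\min\{\lambda_i,\lambda_j\}$, inequality \eqref{eq:entry} also gives $\ell_{ij}\le P_{ij}\log(1/P_{ij})+\lambda_i\lambda_j$.

Take a maximizing sequence along which $\lambda$ converges, and let $\Omega_+$ be the support of the limit. The terms with $(i,j)\notin\Omega_+^2$ have nonpositive limit superior. All terms are bounded above and their sum is bounded below, so every term is bounded below. For $(i,j)\in\Omega_+^2$, both $P_{ij}$ and $\lambda_i\lambda_j$ have positive limits, because $p<1$. It follows that $S_{ij}$ stays bounded.

Fix $o\in\Omega_+$. The $d$-dimensional scores on $\Omega_+$ are the matrices for which $(S_{ij}-S_{io}-S_{oj}+S_{oo})_{i,j}$ has rank at most $d$. This set is closed. So a subsequential limit on $\Omega_+$ is a score, and it attains $U(p)$.

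\textbf{Step 2} (Integration in the match probability)\textbf{.}
The function $U$ is a finite supremum of affine functions of $p$. Hence it is convex and locally Lipschitz on $(0,1)$. Wherever it is differentiable, $U'(p)$ equals the slope $\E\ip zy$ of a maximizer at $p$. Lemma~\ref{lem:opt}(v) gives
\[
U'(p)\le\frac{dp}{1-p^2}=C_d'(p).
\]
By \eqref{eq:small}, $U(0+)=0$. Therefore $U(p)\le C_d(p)$.

\textbf{Step 3} (General spaces)\textbf{.}
Choose increasing finite $\sigma$-algebras that generate $\sigma(u,v)$, and replace $u,v,a,b$ by their conditional expectations. This gives scores on finite spaces. In \eqref{eq:J}, the means do not change, and the term $\E e^S$ does not increase, by Jensen's inequality. The term $\E\ip uv$ converges to its original value, by martingale convergence in $L^2$. Step~2 now gives $\J_p(\lambda,S)\le C_d(p)$.

\textbf{Step 4} (Equality forces alignment)\textbf{.}
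Suppose that $\J_p(\lambda,S)=C_d(p)$. By Step~3, Lemma~\ref{lem:opt} applies. Also $d_0=d$, since $C_{d_0}(p)<C_d(p)$ otherwise. The affine function $q\mapsto\J_q(\lambda,S)$ lies below $C_d(q)$ and touches it at $q=p$. Hence $\E\ip zy=d\beta$.

Parts (iv) and (v) of the lemma now give $\mathcal B(z_j,z_j/(1+p))=0$ for every $j$. Thus $h\mapsto\mathcal B(h,z_j/(1+p))$ is maximal at $h=z_j$. Its derivative there vanishes, so for all $h\in L_0^2$,
\[
(1-p)\bigl(\E[hy_j]+\ip{\E[hz]}{\E[z_jy]}\bigr)=\frac{2p}{1+p}\,\E[hz_j].
\]
It follows that $y_j+\ip{z}{\E[z_jy]}=2\beta z_j$. In other words, $y=Dz$ for a matrix $D$ with $D+D^\top=2\beta I_d$.

The transposed score $S^\top(\omega,\omega')=S(\omega',\omega)$ has the same value as $S$. Their average has bilinear part $\beta\ip z{z'}$, so it is again a $d$-dimensional score. By strict convexity of the exponential, the average has a larger value unless $S=S^\top$ a.e. So $S=S^\top$. This gives $y=\beta z$ and shows that $a-b$ is constant. We may take $a=b$.

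\textbf{Step 5} (Equality forces Gaussianity)\textbf{.}
By Lemma~\ref{lem:opt}(iii), $p\beta|z|^2+2a$ is constant. Since $\E e^S=1$, its expectation is $\J_p(\lambda,S)=C_d(p)$. Comparing with \eqref{eq:mehler}, we find $S=\log M_p(z,z')$.

Let $\zeta$ be an independent standard Gaussian vector. The function $\varrho(w)=\E M_{\sqrt p}(z,w)$ is the density of $\sqrt p\,z+\sqrt{1-p}\,\zeta$ with respect to $\mathcal N(0,I_d)$. The semigroup identity $M_p(z,z')=\E_\zeta[M_{\sqrt p}(z,\zeta)M_{\sqrt p}(z',\zeta)]$ gives
\[
\E\varrho(\zeta)^2=\E M_p(z,z')=1=\bigl(\E\varrho(\zeta)\bigr)^2 .
\]
So $\varrho=1$ a.e., and $\sqrt p\,z+\sqrt{1-p}\,\zeta$ is standard Gaussian. Dividing characteristic functions shows that $z$ is standard Gaussian.

Conversely, if $z$ is standard Gaussian and $S=\log M_p(z,z')$, then $\E e^S=1$, and \eqref{eq:J} equals $p\beta d-p\beta d+C_d(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
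We may assume that $\Lc(\kappa)<\infty$. Take $\omega=(x,t)$ with law $\lambda=P_0$. Put $Z_x(x)=\E_{t'}e^{\kappa(x,t')}$ and $Z_t(t)=\E_{x'}e^{\kappa(x',t)}$. Their logarithms are integrable, by Jensen's inequality and the finiteness of the loss. Define two scores on $\Omega$ by
\[
S_1(\omega,\omega')=\kappa(x,t')-\log Z_x(x),\qquad S_2(\omega,\omega')=\kappa(x,t')-\log Z_t(t').
\]
Both satisfy $\E e^{S_i}=1$. Assumption~\ref{asm:mismatch} and the bound $\log Z\le Z-1$ give
\begin{equation}\label{eq:compare}
\J_p(\lambda,\kappa)\le-\Lc(\kappa)=\tfrac12\J_p(\lambda,S_1)+\tfrac12\J_p(\lambda,S_2).
\end{equation}
The inequality of the theorem follows from Proposition~\ref{prop:core}.

If equality holds, it holds for both $S_1$ and $S_2$. Then $A=\Cov(f_x)^{1/2}$ is invertible, and both normal forms can be taken with $z=A^{-1}(f_x-\E f_x)$ and $y=A^\top(f_t-\E f_t)$. Setting $z_x=z$ and $z_t=y/\beta$ gives (i) and (ii). Moreover, $S_1=S_2=\log M_p(z,z')$. So $Z_x(x)=Z_t(t')$ for independent $x,t'$, and both functions are constant. This determines the biases and gives (iii). Conversely, under (i) and (iii) both partition functions are constant, and $-\Lc(\kappa)=\E_P\log M_p(z_x,z_t)=C_d(p)$.
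\end{proof}

\subsection{Proof of Corollary~\ref{cor:ident}}

The block $c$ is a function of $x$ and of $t$. Its law has no atoms, so some measurable function of $c$ has law $\mathcal N(0,I_d)$. Theorem~\ref{thm:main} then gives (a). Together with Lemma~\ref{lem:common}, it gives (b). Condition (i) of the theorem says exactly that $\Phi\circ z_x$ and $\Phi\circ z_t$ agree under $P_0$ and are uniform on $(0,1)^d$. This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

It suffices to show that every sequence $\delta\to0$ has a subsequence along which the conclusion holds, with $A_\delta,B_\delta$ the least-squares regression matrices. The model is symmetric in the two modalities, so we treat only the text encoder. Expectations are under $P_0$, and the index $\delta$ is often omitted.

\textbf{Step 1} (Optimal biases)\textbf{.}
Let $u,v$ be the centered encoder outputs, with laws $\mu,\nu$. Take $\varphi,\psi$ from Lemma~\ref{lem:dual}, normalized so that $\E\varphi(u)=\E\psi(v)=\Gamma(\mu,\nu)/2$. This number is nonnegative and uniformly bounded. By \eqref{eq:schrodinger} and Jensen's inequality, $\varphi$ and $\psi$ are convex and uniformly bounded below.

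Replacing the two biases of a score by their conditional expectations given $u$ and given $v$, respectively, cannot decrease $\J_p$. So \eqref{eq:compare}, Lemma~\ref{lem:dual} and \eqref{eq:benchmark} give
\begin{equation}\label{eq:near}
J_\delta:=p\,\E\ip uv-\E\varphi(u)-\E\psi(v)\ge-\Lc(\kappa_\delta)\ge C_d(p)-\delta p\beta\sum_{i\le d}\tau_i-o(\delta).
\end{equation}

\textbf{Step 2} (The Gaussian limit)\textbf{.}
The laws of $(u,v,\varphi(u),\psi(v))$ are tight. Pass to a weakly convergent subsequence. First and second moments of $(u,v)$ converge, by the bound on third moments. Apply Fatou's lemma to the two biases and to the exponential term. With \eqref{eq:near}, this shows that the limit defines a score with $\J_p\ge C_d(p)$.

We may now use the equality case of Proposition~\ref{prop:core}. After a fixed substitution $(u,v)\mapsto(A^{-1}u,A^\top v)$, the limit of $(u,v,\varphi(u))$ is $(z,\beta z,\frac{p\beta}2|z|^2+\mathrm{const})$, with $z$ standard Gaussian.

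Fix a ball. Choose $d+1$ nonempty open sets such that any choice of one point from each has a convex hull containing the ball. For small $\delta$, each set has $\nu$-measure bounded below. Since $\psi$ is bounded below and has bounded mean, each set contains a point at which $\psi$ is uniformly bounded. By convexity, $\psi$ is uniformly bounded on the ball.

Thus the weakly convergent measures $e^{-\varphi}\mu$ have Laplace transforms $e^\psi$ that are eventually bounded on every ball. These transforms therefore converge locally uniformly, with all derivatives. Since $1+p\beta=1/(1-p^2)$, the limit of $\psi$ is $\frac{1-p^2}{2}|\cdot|^2+\mathrm{const}$. We can choose radii $R_\delta\to\infty$ and numbers $\eta_\delta\to1-p^2$ such that
\begin{equation}\label{eq:hessian}
\nabla^2\psi\succeq\eta_\delta I_d\quad\text{on the ball of radius }2R_\delta\text{ about }0.
\end{equation}

\textbf{Step 3} (A second use of the capacity bound)\textbf{.}
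Let $\bar v=\E[v\mid x]$. Then $\psi(\bar v)$ is integrable, by Jensen's inequality. Consider the score $\ip u{\bar v'}-\varphi(u)-\psi(\bar v')$. Its exponential has mean one by \eqref{eq:schrodinger}, and $\E\ip u{\bar v}=\E\ip uv$. So its value is $J_\delta+\E\psi(v)-\E\psi(\bar v)$. Proposition~\ref{prop:core} and \eqref{eq:near} give
\begin{equation}\label{eq:gap}
\E\psi(v)-\E\psi(\bar v)\le\delta p\beta\sum_{i\le d}\tau_i+o(\delta).
\end{equation}

The conditional law of $v$ given $x$ is equivalent to $\nu$, which lies in no hyperplane for small $\delta$. So $\bar v$ is a.s.\ an interior point of $\{\psi<\infty\}$. The left side of \eqref{eq:gap} is therefore the mean of the Bregman divergence
\[
D_\psi(v,\bar v)=\psi(v)-\psi(\bar v)-\ip{\nabla\psi(\bar v)}{v-\bar v}.
\]
Suppose that the segment from $\bar v$ to $v$ has length $l$ inside the ball in \eqref{eq:hessian}. Taylor's formula along the segment gives $D_\psi(v,\bar v)\ge\eta_\delta l^2/2$.

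Let $\chi(v)=v\min\{1,(2R_\delta-|v|)_+/|v|\}$. This map is $1$-Lipschitz and vanishes outside that ball, so $|\chi(v)-\chi(\bar v)|\le l$. Put $w=\chi(v)/\beta$. Since $\chi(\bar v)$ is a function of $x$ and $\eta_\delta\beta^2\to p\beta$, inequality \eqref{eq:gap} yields
\begin{equation}\label{eq:energy}
\E\tr\Cov(w\mid x)\le2\delta\sum_{i\le d}\tau_i+o(\delta).
\end{equation}
The bound on third moments gives $\|w-v/\beta\|\to0$, and hence $\Cov(w)\to I_d$.

\textbf{Step 4} (Hermite expansion)\textbf{.}
Conditioning a function of $(\tilde c,m_t)$ on $x$ averages out $m_t$ and multiplies the Hermite coefficient of multi-index $\alpha$ by $e^{-\delta\sum_i\alpha_i\tau_i}$. Put $\tau_*=\min\{\tau_{d+1},2\tau_1\}$. Every nonconstant Hermite polynomial other than $\tilde c_1,\dots,\tilde c_d$ has $\sum_i\alpha_i\tau_i\ge\tau_*$. With $q_i=|\E[\tilde c_iw]|^2$, it follows that
\[
\E\tr\Cov(w\mid x)\ge\sum_{i\le d}(1-e^{-2\delta\tau_i})\,q_i+(1-e^{-2\delta\tau_*})\Bigl(\tr\Cov(w)-\sum_{i\le d}q_i\Bigr).
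\]
Divide by $2\delta$ and compare with \eqref{eq:energy}. This gives
\[
\sum_{i\le d}(\tau_*-\tau_i)(1-q_i)\le o(1).
\]
Each $q_i$ is at most the largest eigenvalue of $\Cov(w)$, which is $1+o(1)$. Each $\tau_*-\tau_i$ is positive. Hence $q_i\to1$ for all $i\le d$. The residual variance of $w$ after regression on $\tilde c_{[d]}$ is $\tr\Cov(w)-\sum_iq_i$, which tends to zero. The same holds for $v$. Finally, $B_\delta B_\delta^\top-\Cov(v)\to0$, and $\Cov(v)$ has an invertible limit. \qed

\subsection{Proof of Corollary~\ref{cor:penalty}}

Centering the encoders preserves the score and lowers the penalty, so we assume that they are centered. Let $\Omega$ carry $(c,m_x,m_t)$, and evaluate both modalities at the same $c$:
\[
u=f_x(g_x(c,m_x)),\qquad v=f_t(g_t(c,m_t)).
\]
Treat the biases in the same way. This preserves both marginals.

Let $T$ be conditional expectation given $c$, followed by the Ornstein--Uhlenbeck operator with correlation $r$. Then $\E_{P_0}\ip{f_x}{f_t}=\E\ip u{Tv}$. On $L_0^2$, the operator $T$ is self-adjoint with $0\preceq T\preceq r$. Its eigenspace for $r$ consists of the linear functions of $c$.

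Put $u_\pm=(u\pm v)/2$ and $q=pr-\gamma\in(0,\gamma]$. Then
\begin{align*}
p\,\E\ip u{Tv}-\tfrac\gamma2\bigl(\|u\|^2+\|v\|^2\bigr)
&=p\,\E\ip{u_+}{Tu_+}-p\,\E\ip{u_-}{Tu_-}-\gamma\|u_+\|^2-\gamma\|u_-\|^2\\
&\le q\|u_+\|^2-q\|u_-\|^2=q\,\E\ip uv .
\end{align*}
So the penalized loss is at least the unpenalized loss for this new pairing with match probability $q$. By Theorem~\ref{thm:main}, it is at least $-C_d(q)$. Let $\beta_q=q/(1-q^2)$. The score $\log M_q(c_{[d]},\tilde c_{[d]})$, with encoders $\sqrt{\beta_q}\,c_{[d]}$ and $\sqrt{\beta_q}\,\tilde c_{[d]}$, attains this value.

At a minimizer, equality in the display forces $u_+$ to be linear in $c$ and $\E\ip{u_-}{Tu_-}=0$. Equality in Theorem~\ref{thm:main} gives $u=Az$ and $v=\beta_qA^{-\top}z$. The matrix $A+\beta_qA^{-\top}=A^{-\top}(A^\top A+\beta_qI_d)$ is invertible, so $z$ is linear in $c$. Then $u_-$ is linear in $c$ as well, and so $u_-=0$. Thus $u=v=Wc$ with $WW^\top=AA^\top=\beta_qI_d$. \qed

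\subsection{Proof of Proposition~\ref{prop:clean}}

The text encoder will name a small cell, and the image encoder will abstain when it cannot predict that cell reliably. Let $\varepsilon=\sqrt{1-r^2}$, $L=\log(1/\varepsilon)$ and $l=\varepsilon L^2$. Note that $C_n(r)=nL$.

Take as cells the cubes of a grid of side $l$ that meet $[-L,L]^n$, and one further cell for the rest of $\R^n$. For small $\varepsilon$, the number $N$ of cells satisfies $l^{-n}\le N\le e^{2nL}$. Label them by equally spaced unit vectors $e_1,\dots,e_N\in\R^2$, so that $1-\ip{e_i}{e_j}\ge8/N^2$ for $i\ne j$. Let $f_t$ be the label of the cell containing $\tilde c$.

Call $x$ \emph{confident} if $rc+[-\varepsilon L,\varepsilon L]^n$ lies in a single grid cell, say cell $j$. This has probability $1-o(1)$, since $\varepsilon L/l\to0$. For confident $x$, put
\[
\kappa(x,t)=N^3\bigl(\ip{e_j}{f_t(t)}-1\bigr)+n\log(1/l).
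\]
For other $x$, put $\kappa(x,t)=0$. This is a two-dimensional score.

Each grid cell has Gaussian measure at most $l^n$. So $\E_{t'}e^{\kappa(x,t')}\le1+l^{-n}e^{-8N}\le2$ for every $x$. Given a confident $x$, the vector $\tilde c$ leaves cell $j$ with probability at most $2ne^{-L^2/2}$. Jensen's inequality applied to \eqref{eq:loss} gives
\[
-\Lc(\kappa)\ge(1-o(1))\,n\log(1/l)-4nN^3e^{-L^2/2}-\log2=(1-o(1))\,nL .
\]

For affine encoders, use \eqref{eq:compare} with $p=1$ and replace the biases by their conditional expectations given the encoders. The resulting values of $\J_1$ are at most the mutual information of $f_x$ and $f_t$ \cite{nwj}. This is at most the mutual information between $\tilde c$ and a projection of $c$ of rank at most two, which is at most $C_2(r)$. \qed

\subsection{Proof of Corollary~\ref{cor:transport}}

(a) We may also center $\nu$. Let $W=\max_\pi\E_\pi\ip uv$, and choose $p$ with $C_d(p)=R$. For $\sigma>0$, apply Proposition~\ref{prop:core} to the pair $(u,\sigma v)$ under an optimal coupling, with the biases from Lemma~\ref{lem:dual}. We obtain a coupling $\pi_\sigma$ with
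\begin{equation}\label{eq:lagrange}
\E_{\pi_\sigma}\ip uv-\frac{I(\pi_\sigma)-R}{\sigma}\ge pW .
\end{equation}
Let $G(R)$ be the left side of (a). The function $G$ is nondecreasing, and it is concave because $I$ is convex on couplings. Let $g\ge0$ be a supergradient at $R$. Then $\E_\pi\ip uv\le G(R)+g\,(I(\pi)-R)$ whenever $I(\pi)<\infty$. If $g>0$, take $\sigma=1/g$ in \eqref{eq:lagrange}. If $g=0$, let $\sigma\to\infty$. In both cases $G(R)\ge pW$.

(b) Let $\varrho$ be the density of $u$, and let $D_V(u,u')=V(u)-V(u')-\ip{\nabla V(u')}{u-u'}$. For $\sigma>1$, take $p=1-1/(2\sigma)$ and the $d$-dimensional score
\[
S=-\sigma D_V(u,u')+\frac d2\log\frac{\sigma}{2\pi}+\frac12\log\det\nabla^2V(u)-\log\varrho(u).
\]
The substitution $u=u'+\zeta/\sqrt\sigma$ and dominated convergence give $\limsup_{\sigma\to\infty}\E e^S\le1$. We also have $D_V(u,u)=0$, $\E D_V(u,u')=\E\ip uv$ and $H(v)=H(u)+\E\log\det\nabla^2V(u)$. Proposition~\ref{prop:core} now yields
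\[
\frac d2\log\frac\sigma{2\pi}+\frac{H(u)+H(v)}2-\frac12\E\ip uv\le C_d(p)+o(1)=\frac d2\log\sigma+o(1).
\]
Letting $\sigma\to\infty$ proves the claim. \qed

\section{Discussion: Limitations and Future Directions}\label{app:discussion}

\paragraph{The objective.}
Our results concern population optima in the large-batch limit. They do not cover finite batches, sample complexity or training dynamics. The capacity bound holds for all the usual similarities, but our description of the minimizers uses free biases. In particular, the exact minimizers for cosine similarity are not determined here.

\paragraph{The mismatch mechanism.}
We assume that mismatch occurs independently of content. If some recognizable examples are never mismatched, Assumption~\ref{asm:mismatch} can fail.

\paragraph{Linear recovery.}
Theorem~\ref{thm:linear} is a limit statement. It assumes Gaussian latent variables, a gap condition and bounded moments. Corollary~\ref{cor:penalty} is exact, but it needs equal correlations and a substantial penalty. We do not know whether the unpenalized minimizers are exactly linear for fixed $p<1$ and small $\delta>0$.

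\end{document}
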